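# The exact bias exponent of local log-density estimation. Degree, kernel and oscillation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a factor $p^{o(1)}$, the best constant in the bias bound for one-dimensional local likelihood density estimation with $p$ polynomial terms. Let the kernel be $(1-t^2)^a$, $a\ge0$, times an even positive Lipschitz function. Let the relative oscillation of the density on the window be at most $c$, with $c$ bounded away from $1$. The worst ratio of the kernel-weighted $L^2$ bias to the uniform approximation error of the log-density is
$$(1+c\,p^{a+\gamma})\,p^{o(1)},\qquad \gamma=2\beta/\pi,\qquad \beta+\cot\beta=\pi/(2c).$$
For fixed $c$, the worst bias is $p^{\gamma+o(1)}$ at the centre of the window and $p^{2a+1+\gamma+o(1)}$ in the uniform norm. For the indicator kernel, the factor $\sqrt p$ in the bound of Dovgal (2016) can therefore be lowered, without a small bandwidth condition, when $c<2\pi/(4+\pi)$. It cannot be kept when $c>2\pi/(4+\pi)$.

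## 1 Introduction

The local likelihood estimator of Loader [6] and of Hjort and Jones [5] depends on a bandwidth, a degree and a kernel. To choose them, one needs to know how each enters the bias. Dovgal [4, Theorem 4] bounds the bias by about $\sqrt p$ times the error of approximating the log-density with $p$ basis functions. His small bandwidth condition, for polynomials and the indicator kernel, forces the relative oscillation $c$ of the density on the window to be $O(1/p)$. He also asks which kernel is best, and suggests that tapering the kernel may reduce the constants.

We find how far this bias bound can be improved. For fixed $c$, the best constant is a power of $p$. Its exponent is the order $a$ to which the kernel vanishes at the ends of the window, plus an explicit function $\gamma(c)$. So tapering makes this constant worse. The term $\gamma(c)$ also appears at the estimation point. A smooth density within one per cent of a constant can be underestimated there by a factor $\exp(-p^{\gamma(0.01)+o(1)})$, even with unlimited data.

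Earlier bounds on the parameters or the uniform error of such fits, by Barron and Sheu [1] and Borwein and Lewis [2], are perturbative, as is [4]. They need the approximation error to decay with the degree. We know of no published lower bound for the log-polynomial fit at fixed oscillation.

The closest work concerns orthogonal polynomials on the circle, which correspond to fitting moments by the reciprocal of a polynomial. For weights between $1$ and $1+\epsilon$, Denisov [3] shows that their worst growth at degree $N$ lies between $N^{C_1\epsilon}$ and $N^{C_2\epsilon}$, with different unspecified constants. The upper bound there is due to Nazarov. From [3] we take the idea of producing growth with a fractional power of $1-z$.

Our results concern dimension one and a fixed kernel, and they do not identify the factors $p^{o(1)}$. The extremal densities depend on $p$.

### 1.1 Key objects

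Given a sample $X_1,\dots,X_n$ with density $f$, put $T_i=(X_i-x_0)/h$. The estimator maximizes
$$L(q)=\sum_{i=1}^nK(T_i)q(T_i)-nh\int_{-1}^1K(t)e^{q(t)}dt$$
over polynomials $q$ of degree less than $p$. Throughout, $K$ vanishes outside $[-1,1]$, and on this interval
$$K(t)=(1-t^2)^aK_0(t),\qquad a\ge0,\quad K_0\text{ even, positive and Lipschitz}.\tag{1.1}$$
The indicator kernel has $a=0$, the triangular and Epanechnikov kernels have $a=1$, and the tricube kernel has $a=3$.

The *target* $q^*$ maximizes $\mathbf EL$. It is the limit of the estimator as $n\to\infty$ with $p,h$ fixed. Multiplying the density by a constant only shifts $q^*$, so from now on $f(t)$ denotes $f(x_0+ht)/f(x_0)$. The target is then the unique polynomial of degree less than $p$ with
$$\int_{-1}^1R\,(e^{q^*}-f)\,K\,dt=0\qquad\text{whenever }\deg R<p.\tag{1.2}$$

Let $\mathcal F_c$, $0<c<1$, consist of the smooth $f$ with $f(0)=1$ and $|f-1|\le c$. For a polynomial $q^\bullet$ of degree less than $p$, write
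$$\Delta=q^*-q^\bullet,\qquad b=\|\log f-q^\bullet\|_\infty,\qquad\|\Delta\|_K^2=\int_{-1}^1\Delta^2K\,dt.$$
In the notation of [4], $\|\Delta\|_K=\|d_0(\theta^\circ)(\theta^*-\theta^\bullet)\|$ and $c=c_{f,h}$, while $b$ is the two-sided version of $\log B_{p,h}$. The *best bias constant* is
$$\Lambda_p(c)=\sup\{\|\Delta\|_K/b:\ f\in\mathcal F_c,\ \deg q^\bullet<p,\ b>0\}.$$
The choice $q^\bullet=0$ gives $b\le b_c:=-\log(1-c)$.

Our lower bounds use $q^\bullet=0$ and measurable $f$ with $|f-1|\le c$. This is enough, because such $f$ are $L^1$ limits of elements of $\mathcal F_c$, and $q^*$ depends continuously on the moments of $f$.

Finally, define $\beta\in(0,\pi/2)$ and $\gamma$ by
$$\beta+\cot\beta=\frac{\pi}{2c},\qquad\gamma=\gamma(c)=\frac{2\beta}\pi.\tag{1.3}$$
The function $\gamma$ increases continuously from $0$ to $1$, and $\gamma(c)\sim4c/\pi^2$ as $c\to0$.

### 1.2 Structure of the article

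Section 2 states three conditions on the model. Section 3 derives the main theorems from them. Section 4 checks the conditions for every kernel (1.1), so they are not extra hypotheses. The appendix proves the polynomial inequalities that are used, and does not depend on Sections 3 and 4. The number $\beta$ comes from the last of these, Lemma 7.

## 2 Conditions

Substitute $t=\cos s$, so that functions of $t$ become even functions on the circle. Integrals without limits are over the circle, and $|s|$ is the distance from $s$ to $2\pi\mathbb Z$. Derivatives of functions on the circle are taken in $s$. Let $N=p-1$, and let $\mathcal T_N$ be the real trigonometric polynomials of degree at most $N$. Put
$$w(s)=K(\cos s)|\sin s|,\qquad w_N(s)=(|\sin s|+1/N)^{2a+1}.$$
Equation (1.2) says that the measure $\nu=(e^{q^*}-f)w\,ds$ annihilates $\mathcal T_N$.

Fix an even integer $M\ge2a+6$ and set
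$$k_N(s)=N(1+N|s|)^{-M},\quad R^\sharp=k_N*|R|,\quad\phi(y)=\frac{y^2}{1+|y|},\quad\psi(y)=e^y-1-y.$$
For $\kappa,\eta\in(0,1)$ and a point $\tau$ of the circle, set
$$\delta=N^{\eta-1},\qquad W_\tau(s)=(\delta+|s-\tau|)^{-\kappa}+(\delta+|s+\tau|)^{-\kappa}.$$

All statements are for large $N$. Constants $C$ may depend on $K$, on an upper bound for $c$ that is less than $1$, and on parameters declared fixed. They do not depend on $N$, $f$, $q^\bullet$ or $\tau$.

### 2.1 Positive Polynomial Condition

**(P)** For fixed $c$, $\eta$ and $\kappa<1-\gamma(c)$, all $f$ with $|f-1|\le c$ and all nonnegative $Q\in\mathcal T_N$ satisfy
$$\int W_\tau Qw\le C\int W_\tau Qe^{q^*}w.$$

This limits the size of a nonnegative polynomial that is small where the fitted density has its mass.

### 2.2 Small Oscillation Condition

**(S)** For fixed $\kappa,\eta$ there is $c_0\in(0,1/2]$ such that $|f-1|\le c\le c_0$ and $b\le b_c$ imply
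$$\int W_\tau\phi(\Delta)w\le Cb^2.$$

This condition covers shrinking bandwidths, where $c\to0$.

### 2.3 Extremal Density Condition

**(E)** For fixed $c$ and $\gamma_0<\gamma(c)$, there is for each large $p$ a measurable $f$ with $|f-1|\le c$ whose target satisfies
$$q^*\le-p^{\gamma_0}\ \text{ at }s=\pi/2,\qquad q^*\le-p^{2a+1+\gamma_0}\ \text{ for }|s|\le1/p.$$

## 3 Main Theorems

### 3.1 The Best Bias Constant

**Theorem 1.** *Let $K$ satisfy (1.1) and let $\bar c<1$. As $p\to\infty$, uniformly in $0<c\le\bar c$,*
$$\Lambda_p(c)=\big(1+c\,p^{a+\gamma(c)}\big)\,p^{o(1)}.$$

**Remark.** For the indicator kernel, $\Lambda_p=p^{o(1)}$ as soon as $c\to0$, however slowly. Since $\gamma=1/2$ at $c=2\pi/(4+\pi)\approx0.88$, the ratio $\Lambda_p(c)/\sqrt p$ tends to $0$ for fixed $c$ below this value, and to infinity above it.

For $a>1/2$, the bound $\Lambda_p\le p^{1/2+o(1)}$ holds exactly when $c\le p^{1/2-a+o(1)}$. The critical oscillation is thus $p^{-1/2}$ for the Epanechnikov kernel and $p^{-5/2}$ for the tricube kernel.

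*Proof.* The function $\Lambda_p$ is monotone and $\gamma$ is continuous. By passing to subsequences, it suffices to treat fixed $c$ and $c=c_p\to0$. In the upper bounds we may assume $b\le b_c$. Otherwise $|q^\bullet|\le2b$, and the bound for $q^\bullet=0$ applies after the triangle inequality. Fix a small $\varepsilon>0$.

*Step 1: upper bound for fixed $c$.* By Lemma 5, $\Delta\le\ell$ for some $\ell=C\log N\ge1$. Put $v=\min(\ell,\Delta^\sharp)$ and $\bar v=k_N*v$. Since $v^2\le2\ell\phi(\Delta^\sharp)$, Lemmas 4 and 5 give
$$\bar v\le C\ell,\qquad\int\bar v^2w_N\le C\int v^2w_N\le C\ell b^2.$$
With $\mathsf J_N$ the Jackson kernel of Appendix A.1, a suitable constant multiple $S$ of $\mathsf J_N*v$ satisfies $\min(\ell,|\Delta|)\le S\le C\bar v$. Hence $Q=S-\Delta$ is a nonnegative element of $\mathcal T_N$.

As $-ye^y\le\min(1,|y|)$, we have $Qe^\Delta\le S(e^\Delta+1)$. Since $q^\bullet$ is bounded, (P) and Lemma 4(iii) give
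$$\int W_\tau Qw\le C\int W_\tau\bar vw_N.$$
Choose $\kappa<1-\gamma$ and $\eta$ so that $N\delta^\kappa\le N^{\gamma+\varepsilon}$. Then $|\Delta|\le S+Q$ and Lemma 4(iv) yield
$$|\Delta(\tau)|\le C\bar v(\tau)+\frac{CN^{\gamma+\varepsilon}}{w_N(\tau)}\int W_\tau\bar vw_N.\tag{3.1}$$

For either sign, $w_N(s)^{1/2}\le Cw_N(\tau)^{1/2}+C|s\pm\tau|^{1/2}$. Therefore
$$w_N(\tau)^{-1/2}W_\tau(s)w_N(s)^{1/2}\le C\sum_\pm|s\pm\tau|^{-\kappa}+Cw_N(\tau)^{-1/2}\sum_\pm|s\pm\tau|^{1/2-\kappa}.$$
The first kernel on the right is bounded on $L^2$ by Young's inequality. The second has squared Hilbert–Schmidt norm at most $C\int w_N^{-1}\le CN^{2a}\log N$. So (3.1) implies
$$\|\Delta\|_K\le CbN^{a+\gamma+\varepsilon}\log N.$$

*Step 2: lower bound for fixed $c$.* The set $|s|\le1/p$ has $w$-measure at least $p^{-2a-2}/C$. The density in (E) thus has $\|q^*\|_K\ge p^{a+\gamma_0}/C$.

*Step 3: upper bound for $c\to0$.* Choose $\kappa,\eta$ with $N\delta^\kappa\le N^\varepsilon$. By (S) and Lemma 4(iv),
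$$w_N\phi(\Delta^\sharp)\le CN^\varepsilon b^2\quad\text{everywhere}.\tag{3.2}$$
Now $y^2\le2\phi(y)+4\phi(y)^2$ and $b\le2c$. With Lemma 5, this gives
$$\|\Delta\|_K^2\le Cb^2+CN^{2\varepsilon}b^4\int w_N^{-1}\le Cb^2(1+c^2N^{2a+3\varepsilon}).$$

*Step 4: lower bound for $c\to0$.* Let $\hat R(N)$ be the coefficient of $e^{iNs}$ in an even $R\in\mathcal T_N$. By Jensen's formula, Jensen's inequality and the integrability of $\log w$,
$$|\hat R(N)|\le\exp\Big(\frac1{2\pi}\int\log|R|\Big)\le C\int|R|w.$$
The Hahn–Banach theorem gives an even $g$ with $|g|\le1$ and $\int Rgw=\lambda\hat R(N)$ for all such $R$. Here $\lambda>0$ is independent of $N$.

Take $f=1+cg$. Its target $q$ maximizes $c\lambda\hat R(N)-\int\psi(R)w$. Comparison with a small multiple of $c\cos Ns$ shows that $\hat q(N)\ge c/C$. In particular, $\|q\|_K\ge c/C$.

Next test (1.2) with the Pohozaev multiplier $R=t\,dq/dt=-q'\cot s$. It has $\hat R(N)=N\hat q(N)$, so
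$$Nc^2/C\le-\int w\cot s\;(\psi(q))'.$$
Split this integral using $\omega=\min(1,N^2\sin^2s)$ and $1-\omega$. In the first part, integrate by parts and use
$$|(\omega w\cot s)'|\le Cw(|\sin s|+1/N)^{-2},\qquad0\le\psi(q)\le q(e^q-1).$$
In the second part, $|q'\cot s|\le CN^2q^\sharp$, because $q'(0)=q'(\pi)=0$. By (A.1) we obtain
$$Nc^2/C\le\int\frac{\phi(q^\sharp)w_N}{(|\sin s|+1/N)^2}.$$
By (3.2), the set $|\sin s|>N^{2\varepsilon-1}$ contributes only $O(N^{1-\varepsilon}c^2)$. The Cauchy–Schwarz inequality and Lemma 4(ii) then give
$$\frac{c^2}{CN}\le\int_{|\sin s|\le N^{2\varepsilon-1}}q^\sharp w_N\le C\|q\|_KN^{(2\varepsilon-1)(a+1)}.$$
Thus $\|q\|_K\ge c^2N^{a-2\varepsilon(a+1)}/C$, while $b\le2c$. ∎

### 3.2 Pointwise and Uniform Bias

**Theorem 2.** *Let $K$ satisfy (1.1) and fix $c\in(0,1)$. As $p\to\infty$,*
$$\sup_{f\in\mathcal F_c}\big|(q^*-\log f)|_{t=0}\big|=p^{\gamma(c)+o(1)},\qquad\sup_{f\in\mathcal F_c}\|q^*-\log f\|_\infty=p^{2a+1+\gamma(c)+o(1)}.$$
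*Moreover, $q^*\le C\log p$ for every $f\in\mathcal F_c$.*

**Remark.** The large errors are always underestimates, and the exponent at the centre does not depend on the kernel. For small $c$, the quantity $\gamma\log p$ is close to $c$ times the Fourier Lebesgue constant $(4/\pi^2)\log p$. The bias of the local likelihood fit is the exponential of this quantity, up to $p^{o(1)}$.

*Proof.* With $q^\bullet=0$, inequality (3.1) gives $|q^*(\tau)|\le CN^{\gamma+\varepsilon}\log N/w_N(\tau)$. This proves both upper bounds. The lower bounds follow from (E), and the last assertion is part of Lemma 5. ∎

## 4 Checking Conditions

The first two checks use an analytic test function with values in a sector, as in the classical proof of Kolmogorov's theorem on conjugate functions [9]. Write $W=W_\tau$ and
$$H(z)=\sum_\pm\big(1-(1-\delta)e^{\pm i\tau}z\big)^{-\kappa},\qquad H(e^{is})=H_1(s)+iH_2(s).$$
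Then
$$H_1\asymp W,\qquad|H_2|\le\tan(\kappa\pi/2)H_1,\qquad|(H_2w)'|\le CWw/\delta.\tag{4.1}$$
For the last bound, note that $|H'|\le CW/\delta$ and $H_2(0)=H_2(\pi)=0$. Hence $|H_2|\le CW|\sin s|/\delta$, while $|w'|\le Cw/|\sin s|$.

### 4.1 Positive Polynomial Condition

**Lemma 1.** *Condition (P) holds.*

*Proof.* Put $I=\int H_1Qfw$ and $I^*=\int WQe^{q^*}w$. By Lemma 4,
$$\int WQ^\sharp e^{q^*}w\le C\int WQ^\sharp w_N\le CI,\qquad\|Q\|_\infty\le CN^{2a+2}I.$$
Lemma 6, applied to $Q$ and $\nu$, therefore gives
$$I\le\Big|\int fH_2w\frac{Q'}N\Big|+CI^*+C\int W\frac{|Q'|}Ne^{q^*}w+o(I).\tag{4.2}$$

For $|y|\le1/N$, Taylor's formula gives $0\le Q(s)+Q'(s)y+CN^2Q^\sharp(s)y^2$. Optimizing in $y$ yields $|Q'|\le CN\sqrt{QQ^\sharp}$. The last integral in (4.2) is thus at most $C\sqrt{II^*}$.

For the first integral, let $V_\pm$ be the positive and negative parts of $H_2w$. Put $N_1=\lfloor N/\log N\rfloor$ and $R_\pm=\mathsf J_{N_1}*V_\pm\ge0$. By (4.1),
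$$|V_\pm'(s-y)|\le C\delta^{-1}(1+N|y|)^{2a+2}W(s)w_N(s).$$
Integration against $\mathsf J_{N_1}$ gives
$$|R_\pm-V_\pm|+\frac{|R_\pm'|}N\le\frac{C(\log N)^{2a+3}}{N\delta}Ww_N=o(1)\,Ww_N.$$
Apply Lemma 7 to the nonnegative polynomials $R_\pm Q\in\mathcal T_{N+N_1}$. It follows that
$$\Big|\int fV_\pm\frac{Q'}N\Big|\le\tan\beta\int fV_\pm Q+o(I).$$
So the first term of (4.2) is at most $(\vartheta+o(1))I$, where $\vartheta=\tan\beta\tan(\kappa\pi/2)$. The assumption $\kappa<1-\gamma$ says exactly that $\vartheta<1$. Hence
$$(1-\vartheta-o(1))I\le CI^*+C\sqrt{II^*},$$
and $I\le CI^*$. ∎

### 4.2 Small Oscillation Condition

**Lemma 2.** *Condition (S) holds.*

*Proof.* Constants in this proof do not depend on $c_0\le1/2$. Since $b\le2c_0$ and $|q^\bullet|\le4c_0$,
$$e^{q^*}-f=e^\Delta-1+r,\qquad|r|\le Cc_0|e^\Delta-1|+Cb.$$
Put $I=\int W\Delta(e^\Delta-1)w$, so that $\int W\phi(\Delta)w\le CI$. We have $b\Delta^\sharp\le4c_0\phi(\Delta^\sharp)+b^2/c_0$. Together with (A.1) and Lemma 4(ii), this gives
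$$\int W\Delta^\sharp|r|w\le Cc_0I+Cb^2/c_0.$$
Integration by parts and (4.1) give
$$\frac1N\int H_2w\Delta'(e^\Delta-1)=-\frac1N\int(H_2w)'\psi(\Delta)=o(I).$$
Apply Lemma 6 to $\Delta$ and $\nu$. Its last term is $O(b^2)$ by Lemma 5. We get $I\le(Cc_0+o(1))I+Cb^2/c_0$. A small enough $c_0$ finishes the proof. ∎

### 4.3 Extremal Density Condition

**Lemma 3.** *Condition (E) holds.*

**Remark.** We choose the target first. Near the centre and the ends of the window, its exponential is a row of narrow peaks. The density is a square wave whose phase is shifted against these peaks. The two have the same local mean, and their first harmonics differ by a function of frequencies at least $p$.

*Proof.* In this proof, $N$ is the multiple of $4$ with $p-4\le N\le p-1$, and $m=N/2$. Fix $\gamma_1\in(0,\gamma)$ and $\eta$ with $(1-\eta)\gamma_1>\gamma_0$, and fix $\beta_1\in(\pi\gamma_1/2,\beta)$. Write $w_0=|\sin s|^{2a+1}$, so that $w=K_0w_0$.

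*Step 1: slowly varying functions.* Let $I_0,I_1$ be the modified Bessel functions and $\mathcal A=I_1/I_0$. The function $e^{\rho\cos u}/I_0(\rho)$ has mean $1$ and first harmonic $2\mathcal A(\rho)\cos u$. The ratio $\mathcal A$ increases from $0$ to $1$, with $1-\mathcal A=O(1/\rho)$ and $\mathcal A'=O(\rho^{-2})$.

For a small fixed $\epsilon>0$, put
$$G(z)=\epsilon z^4(1-(1-\delta)z^4)^{-\gamma_1}.$$
At $z=e^{is}$ define $\Gamma$, $\rho\in(0,\infty]$ and $\alpha$ by
$$\Gamma=\frac{|G|}{\max(\cos\arg G,\cos\beta_1)},\qquad\rho\mathcal A(\rho)=\frac\Gamma{2w},\qquad\alpha=\mathcal A(\rho)\Big(1-\frac G\Gamma\Big).$$

We claim that $|\alpha|\le\sin\beta_1$. Where $|\arg G|\le\beta_1$, this holds because $|1-G/\Gamma|=|\sin\arg G|$. All other points are at distance at least $(\beta_1-\pi\gamma_1/2)/4$ from $\frac\pi2\mathbb Z$. There $\rho\mathcal A(\rho)\le C\epsilon$, with $C$ independent of $\epsilon$. So $|\alpha|\le2\mathcal A(\rho)\le\sin\beta_1$ once $\epsilon$ is small.

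Let $D$ be the outer function in the unit disc with $D(0)>0$ and boundary modulus
$$|D|^2=\frac\Gamma{K_0\mathcal A(\rho)}=2w_0\rho.$$
We have $\Gamma\ge\epsilon/2$. The functions $\log\Gamma$, $G/\Gamma$ and $2w/\Gamma$ have Lipschitz constants at most $C/\delta$. Also, $\log\mathcal A$ is a Lipschitz function of $1/(\rho\mathcal A)$, since its derivative in that variable has modulus at most $\rho^2\mathcal A'$. Hence $\alpha$ and $\log|D|$ have Lipschitz constants at most $C/\delta$.

By Privalov's theorem [9], conjugation is bounded on each Hölder class of exponent less than $1$. Taking the exponent close to $1$ gives, uniformly,
$$D(e^{is'})/D(e^{is})\to1\quad\text{for }|s-s'|\le N^{\eta/2-1}.\tag{4.3}$$
Also $1/C\le|D|\le CN$. As $|D|$ is even and $\pi$-periodic, $D$ has real coefficients and is positive at $\pm1,\pm i$. At these four points $D^2\ge\delta^{-\gamma_1}/C$. At $z=\pm1$ we have $\alpha=0$ and $G/D^2=K_0(1)$.

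*Step 2: Jacobi polynomials.* Put
$$Y(s)=\sqrt{\pi m}\,2^{-a-1/2}P_m^{(a,a)}(\cos s),\qquad\Theta(s)=(m+a+\tfrac12)s-(a+\tfrac12)\tfrac\pi2.$$
We use four facts from Szegő [8, Theorems 7.32.2, 8.21.13, 8.1.1 and formula (15.3.1)].

- $|Y|\le Cw_N^{-1/2}$.
- $w_0^{1/2}Y=\cos\Theta+O(1/(N\sin s))$ for $1/N\le s\le\pi-1/N$.
- $N^{-a-1/2}Y(y/N)\to B(y):=\frac{\sqrt\pi}2y^{-a}J_a(y/2)$, locally uniformly in $\mathbb C$.
- Let $s_1<\dots<s_m$ be the zeros of $Y$ in $(0,\pi)$. The Gauss–Jacobi measure $\mu_0$ has masses $(1+o(1))\pi m/Y'(s_j)^2$ at $\pm s_j$, uniformly in $j$. The measure $\mu_0-w_0\,ds$ annihilates $\mathcal T_{N-1}$.

The function $B$ is positive on $[-1,1]$. Its positive zeros $y_j$ are simple, and the Bessel asymptotics give $|B'(y_j)|\sim\frac12y_j^{-a-1/2}$.

*Step 3: the construction.* For real $\chi\in C_c^\infty(\mathbb R)$, let $\chi[\cdot]$ multiply the $k$th Fourier coefficient by $\chi(k/N)$. This is convolution with the periodization of $N\check\chi(Ns)$, where $\check\chi$ is a Schwartz function. Choose:

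- $\chi_0$ even, equal to $1$ on $[-5/4,5/4]$ and supported in $(-2,2)$;
- $\chi_1$ equal to $2\chi_0$ on $[1,\infty)$ and to $0$ on $(-\infty,1/2]$;
- $\chi_2$ even and supported in $[-1/4,1/4]$, with $\chi_2(0)=1$;
- $\chi_3$ vanishing on $(-\infty,-1/4]$, with $\chi_3(y)+\chi_3(-y)=2$ on $[-1/2,1/2]$.

Define
$$P=\operatorname{Re}\big(\overline{\chi_2[D]}\,\chi_3[Y]\big),\qquad\sigma=\rho-\log I_0(\rho),\qquad Z=\chi_1[\mu_0-w_0].$$
The frequencies of $\chi_2[D]$ lie in $[0,m/2]$, and those of $\chi_3[Y]$ lie in $[-m/2,m]$. So $P\in\mathcal T_m$, and $P$ is even. By (4.3), $\chi_2[D]=(1+o(1))D$ and $\chi_2[D]'=o(N|D|)$. We also have
$$\operatorname{Re}\chi_3[Y]=Y,\qquad\operatorname{Re}Z=\chi_0[\mu_0-w_0].$$
The bound $|\sigma|\le C\log N+C|\log|\sin s||$ gives $|\chi_2[\sigma]|\le C\log N$.

The first few peaks at each end need a correction. Let $\operatorname{lg}=\check\chi_2*\log|\cdot|$, so that $\operatorname{lg}y=\log y+o(1)$ as $y\to\infty$. Define $d_j$ by
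$$e^{-d_j}=2y_j^{2a+1}|B'(y_j)|\,e^{-(a+1/2)\operatorname{lg}y_j}.$$
Then $d_j\to0$. Consider the Lagrange polynomials
$$l_j(s)=\frac{Y(s)\sin s_j}{Y'(s_j)(\cos s_j-\cos s)}\in\mathcal T_{m-1}.$$
For fixed $j$, Step 2 gives $|l_j(s)|\le C_j(1+N|s|)^{-2}$. It also shows that $l_j(y/N)$ converges locally uniformly to a function equal to $1$ at $\pm y_j$ and to $0$ at the other zeros of $B$. Fix $j_0$ and put
$$q=\chi_2[\sigma]+\sum_{j\le j_0}d_j\big(l_j(s)^2+l_j(\pi-s)^2\big)-P^2\in\mathcal T_N.$$

Let $F(u)=1+c\operatorname{sign}(\cos u-\sin\beta)$, and let $\bar F\in(1-c,1+c)$ be its mean. By (1.3),
$$\int F(u)(\cos u-\sin\beta)\,du=-2\pi\sin\beta+4c(\cos\beta+\beta\sin\beta)=0.$$
So $F/\bar F$ has mean $1$ and first harmonic $2\sin\beta\cos u$. On $[0,\pi]$ set
$$u=2\Theta-2\arg D+\pi,\qquad f_1=1+\frac{|\alpha|}{\sin\beta}\Big(\frac{F(u+\arg\alpha)}{\bar F}-1\Big),$$
and extend $f_1$ evenly. As $|\alpha|\le\sin\beta_1$, the values of $\bar Ff_1$ lie in a compact subinterval of $(1-c,1+c)$ that is independent of $N$ and $j_0$.

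We shall prove that the even function
$$\mathcal E=\chi_0[(e^q-f_1)w]-\operatorname{Re}(GD^{-2}Z)$$
satisfies
$$\limsup_{N\to\infty}\|\mathcal E/w_N\|_\infty\le C\sup_{j>j_0}|e^{-d_j}-1|,\tag{4.4}$$
with $C$ independent of $j_0$.

It suffices to check this at an arbitrary sequence of points $\tau_N\in[0,\pi]$, passing to subsequences freely. We may assume that $N\sin\tau_N$ either tends to infinity or stays bounded. In both cases we show that $e^qw$ and $\mu_0$, viewed at scale $1/N$ and divided by $w_N(\tau_N)$, have vague limits.

Since the sequence is arbitrary, this also shows that both measures give mass $O(w_N(s)/N)$ to $[s-1/N,s+1/N]$, uniformly in $s$. The rescaled measures thus grow at most polynomially, and the convolutions $\chi[\cdot]$ pass to the limit.

*Step 4: interior points.* Suppose $N\sin\tau_N\to\infty$, and write $s=\tau_N+y/N$. We may assume that $\rho$, $\alpha$, $e^{i\Theta}$ and $D/|D|$ converge at $\tau_N$. Call the first two limits $\rho_0\in(0,\infty]$ and $\alpha_0$. In the limit, $u$ is $y$ plus a constant.

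Step 2 gives $w_0^{1/2}\chi_3[Y]=e^{i\Theta}+o(1)$. Hence
$$P/\sqrt{2\rho(\tau_N)}\to\pm\sin(u/2),$$
locally uniformly in $y$ and together with the first derivative.

Since $\rho\,d\sigma/d\rho=\rho(1-\mathcal A)$ is bounded, (4.3) gives
$$|\sigma(s)-\sigma(\tau_N)|\le o(1)+C\big|\log|\sin s/\sin\tau_N|\big|\qquad\text{for }|s-\tau_N|\le N^{\eta/2-1}.$$
Thus $\chi_2[\sigma]-\sigma(\tau_N)\to0$ locally uniformly in $y$. The Lagrange terms also tend to $0$.

If $\rho_0<\infty$, it follows that $e^q\to e^{\rho_0\cos u}/I_0(\rho_0)$. If $\rho_0=\infty$, then $e^\sigma\sim\sqrt{2\pi\rho}$, and Laplace's method shows that $e^qdy$ tends to masses $2\pi$ at the points $u\in2\pi\mathbb Z$. In both cases the limit has mean $1$ and first harmonic $2\mathcal A(\rho_0)\cos u$.

The function $f_1$ converges locally in $L^1$ to a periodic function with mean $1$ and first harmonic $2\operatorname{Re}(\alpha_0e^{iu})$. The multiplier $\chi_0$ removes all higher harmonics. So
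$$w^{-1}\chi_0[(e^q-f_1)w]\to2\operatorname{Re}\big((\mathcal A(\rho_0)-\alpha_0)e^{iu}\big).$$

On the other hand, the identity $Y=\chi_0[Y]$ lets us differentiate the asymptotics of $Y$. The rescaled $\mu_0/w_0$ therefore tends to masses $2\pi$ at the points $2\Theta+\pi\in2\pi\mathbb Z$. Hence $Z/w_0=2e^{iu}D^2/|D|^2+o(1)$, and
$$\frac{GD^{-2}Z}w=\frac{2Ge^{iu}}{K_0|D|^2}+o(1)\to2(\mathcal A(\rho_0)-\alpha_0)e^{iu}.$$
Consequently $\mathcal E(\tau_N)/w_N(\tau_N)\to0$.

*Step 5: the ends.* The two ends are alike, so let $\tau_N=O(1/N)$. Write $s=y/N$ and $\Omega=D(1)N^{a+1/2}$. Then $P/\Omega\to B$, locally uniformly with the first derivative.

For $|s|\le N^{\eta/2-1}$, we have $\sigma=\log(\sqrt\pi D(1)|s|^{-a-1/2})+o(1)$. Therefore
$$e^{\chi_2[\sigma]}/\Omega\to\sqrt\pi\,e^{-(a+1/2)\operatorname{lg}y}.$$
In the variable $y$, the measure $N^{2a+2}\mu_0$ tends to masses $m_j=\pi/(2B'(y_j)^2)$ at $\pm y_j$. Without the Lagrange terms, Laplace's method would give for $N^{2a+2}e^qw\,ds$ the limiting masses
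$$K_0(1)\,\frac{\pi y_j^{2a+1}e^{-(a+1/2)\operatorname{lg}y_j}}{|B'(y_j)|}=K_0(1)e^{-d_j}m_j.$$
The Lagrange terms cancel the factors $e^{-d_j}$ for $j\le j_0$ and leave the others unchanged.

Moreover, $f_1\to1$, $G/D^2\to K_0(1)$ and $Z=O(w_N)$. Hence
$$\mathcal E=\chi_0[e^qw-K_0(1)\mu_0]+o(w_N).$$
Since $m_j\le Cy_j^{2a+1}$ and the $y_j$ are separated, the limit of $N^{2a+1}|\mathcal E(y/N)|$ is at most
$$C(1+|y|)^{2a+1}\sup_{j>j_0}|e^{-d_j}-1|.$$
This proves (4.4).

*Step 6: exact moments.* The function $GD^{-2}$ is analytic with a zero of order $4$ at the origin, and $Z$ has only frequencies at least $N$. So $GD^{-2}Z$ has only frequencies at least $N+4\ge p$. For even $R\in\mathcal T_{p-1}$, Lemma 4(ii) now gives
$$\Big|\int R(e^q-f_1)w\Big|=\Big|\int R\mathcal E\Big|\le C\|\mathcal E/w_N\|_\infty\int|R|w.$$
By the Hahn–Banach theorem there is an even $f_2$, with $|f_2|\le C\|\mathcal E/w_N\|_\infty$, such that $(e^q-f_1-f_2)w$ annihilates $\mathcal T_{p-1}$.

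Choose $j_0$ large. By (4.4), for large $N$ the function $f=\bar F(f_1+f_2)$ satisfies $|f-1|\le c$. Its target is
$$q^*=q+\log\bar F\le C\log N-P^2.$$
At $s=\pi/2$ we have $\Theta\in\pi\mathbb Z$ and $D>0$, so $P^2\sim D(i)^2\ge\delta^{-\gamma_1}/C$. For $|s|\le1/N$ we have $P^2\ge\Omega^2/C\ge N^{2a+1}\delta^{-\gamma_1}/C$. Since $\delta^{-\gamma_1}=N^{(1-\eta)\gamma_1}$, condition (E) follows. ∎

## A Technical Results

### A.1 Local Estimates

The Jackson kernel $\mathsf J_N\in\mathcal T_N$ is the multiple of $(\sin(\lfloor N/M\rfloor s/2)/\sin(s/2))^M$ with integral $1$. It satisfies $0\le\mathsf J_N\le Ck_N$, and $\mathsf J_N\ge N/C$ on $|s|\le1/N$.

Call $g\ge0$ *flat* if $g(s)\le Cg(s')$ whenever $|s-s'|\le1/N$. The functions $W_\tau$, $w_N$, $k_N*v$ for $v\ge0$, and $\phi(R^\sharp)$ are flat, as are their products. The functions $U=w_N$ and $U=W_\tau w_N$ satisfy $U(s)\le C(1+N|s-s'|)^{2a+2}U(s')$. Hence $k_N*U\le CU$.

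The following estimates are of a standard type; compare [7].

**Lemma 4.** *Let $R\in\mathcal T_N$, let $W$ be $1$ or $W_\tau$, and let $\Phi(y)$ be $|y|$, $y^2$ or $\phi(y)$. Then:*

*(i) $|R|+|R'|/N+|R''|/N^2\le CR^\sharp$;*

*(ii) $\int\Phi(R^\sharp)Ww_N\le C\int\Phi(R)Ww$;*

*(iii) $\int g(e^{q^*}+1)w\le C\int gw_N$ for flat $g$ and $|f-1|\le c$;*

*(iv) $w_N(\tau)\Phi(R^\sharp(\tau))\le CN\delta^\kappa\int\Phi(R)W_\tau w$, and $\|R\|_\infty\le CN^{2a+2}\int|R|w$.*

*Proof.* For (i), reproduce $R$ by a smooth compactly supported multiplier equal to $1$ on $[-N,N]$, and differentiate its kernel.

For (ii), Jensen's inequality gives $\Phi(R^\sharp)\le Ck_N*\Phi(R)$. So the left side is at most $C\int\Phi(R)Ww_N$. By (i) and flatness, the set $|\sin s|\le\epsilon/N$ contributes at most $C\epsilon$ times the left side. Absorb this part for a small fixed $\epsilon$. Off that set, $w_N\le Cw$.

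For (iii), equation (1.2) gives $\mathsf J_N*(e^{q^*}w)=\mathsf J_N*(fw)\le Cw_N$. Thus $e^{q^*}w$ has mass at most $Cw_N(s)/N$ on $[s-1/N,s+1/N]$, which suffices.

For (iv), restrict the left side of (ii) to $|s-\tau|\le1/N$. ∎

**Lemma 5.** *If $|f-1|\le c$ and $b\le b_c$, then*
$$\int\phi(\Delta)w\le Cb^2,\qquad\|\nu\|\le Cb,\qquad\|\Delta\|_\infty\le CN^{2a+2}b,\qquad\Delta\le C\log N,$$
*where $\|\nu\|$ is the total variation. For flat $g$,*
$$\int g\,\Delta^\sharp|e^\Delta-1|w\le C\int g\,\phi(\Delta^\sharp)w_N.\tag{A.1}$$

*Proof.* Write $e^{q^*}-f=f(e^{\Delta-r}-1)$ with $|r|\le b$. Considering separately $|\Delta|\ge2b$ and $|\Delta|<2b$ gives
$$\Delta(e^{q^*}-f)\ge\phi(\Delta)/C-Cb^2.$$
As $\int\Delta\,d\nu=0$, the first bound follows. Jensen's inequality then gives $\int|\Delta|w\le Cb$. This bounds $\|\nu\|=2\int(f-e^{q^*})_+w$, and it bounds $\|\Delta\|_\infty$ by Lemma 4(iv).

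Next, $|\Delta'|\le CN^{2a+3}$. So $\Delta\ge\max\Delta-1$ on an interval of $w$-measure at least $N^{-C}$. Since $\int e^\Delta w\le C$, we get $\max\Delta\le C\log N$.

Finally, $\Delta^\sharp|e^\Delta-1|\le C\phi(\Delta^\sharp)(1+e^\Delta)$, as one sees by considering $\Delta^\sharp\le1$ and $\Delta^\sharp>1$. Lemma 4(iii) gives (A.1). ∎

### A.2 Testing Beyond Degree $N$

**Lemma 6.** *Let a finite real measure $\nu$ annihilate $\mathcal T_N$, and let $R\in\mathcal T_N$. For $H$ as in Section 4, with $\kappa,\eta$ fixed,*
$$\Big|\int\Big(H_1R-H_2\frac{R'}N\Big)d\nu\Big|\le\frac{C\log^2N}{N\delta}\int W_\tau|R|\,d|\nu|+N^{-2a-3}\|R\|_\infty\|\nu\|.$$

*Proof.* For $|\zeta|<1$ put
$$A(\zeta)=\sum_{|j|\le N}\hat R(j)\zeta^{N-j},\qquad g(\zeta)=\sum_{k>N}\zeta^{k-N}\int e^{iks}d\nu.$$
Then $|A|\le\|R\|_\infty$ and $|g|\le\|\nu\|/(1-|\zeta|)$. Expanding in geometric series gives
$$\int\frac{R\,d\nu}{1-\zeta e^{is}}=Ag,\qquad\int\frac{(R+iR'/N)\,d\nu}{1-\zeta e^{is}}=\frac{\zeta A'g}N.\tag{A.2}$$

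Let $\zeta_y=(1-\delta/2)e^{-iy}$, and let $\mathcal D$ be the closed disc of radius $\delta/4$ about $\zeta_y$. Let $A_0$ be the Taylor polynomial of $A$ at $\zeta_y$, of degree $\ell=\lceil C_1\log N\rceil$. On $\mathcal D$ we have $|A-A_0|\le2^{-\ell}\|R\|_\infty$.

For each zero $\zeta^*$ of $A_0$, the analytic function $A_0g/(\zeta-\zeta^*)$ has modulus at most $(8/\delta)\sup_{\mathcal D}|A_0g|$ at $\zeta_y$. This is immediate if $|\zeta^*-\zeta_y|\ge\delta/8$, and follows from the maximum principle otherwise. Summing over the zeros and using the first identity in (A.2), we get
$$|A'g|(\zeta_y)\le\frac{C\ell}\delta\Big(\int\frac{|R|\,d|\nu|(s)}{\delta+|s-y|}+\frac{2^{-\ell}}\delta\|R\|_\infty\|\nu\|\Big).$$

Cauchy's formula gives
$$H(e^{is})=\frac1{2\pi}\int\frac{H(1/\zeta_y)}{1-\zeta_ye^{is}}\,dy,\qquad|H(1/\zeta_y)|\le CW_\tau(y).$$
By the second identity in (A.2),
$$\Big|\int H(R+iR'/N)\,d\nu\Big|\le\frac CN\int W_\tau(y)\,|A'g|(\zeta_y)\,dy.$$
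Since $\kappa<1$, we have $\int W_\tau\le C$ and
$$\int\frac{W_\tau(y)}{\delta+|s-y|}\,dy\le CW_\tau(s)\log N.$$
Choose $C_1$ large and take real parts. ∎

### A.3 A Sharp Bernstein Inequality

**Lemma 7.** *Let $N\ge1$, let $Q\in\mathcal T_N$ be nonnegative, and let $|f-1|\le c$. Then*
$$\Big|\int fQ'\Big|\le N\tan\beta\int fQ.$$

**Remark.** The proof combines an integration by parts in the manner of Stein's method with the passivity of causal filters whose transfer function has positive real part.

*Proof.* We show that, for real $\lambda$,
$$\int|Q'/N-\lambda Q|\le\frac2\pi(1+\lambda\arctan\lambda)\int Q.\tag{A.3}$$
Direct integration gives equality for $Q_0=1-\cos Ns$. The lemma follows by taking $\lambda=\pm\tan\beta$, because (1.3) then gives
$$\int f\,(\pm Q'/N-Q\tan\beta)\le\Big(-\tan\beta+\frac{2c}\pi(1+\beta\tan\beta)\Big)\int Q=0.$$

*Step 1: reduction to real zeros.* By convexity, it suffices to prove (A.3) on the extreme rays of the cone of nonnegative polynomials. Suppose $Q$ has $2j<2N$ real zeros, counted with multiplicity. Then $Q=Q_1Q_2$, with $0\le Q_1\in\mathcal T_j$ and $0<Q_2\in\mathcal T_{N-j}$. The perturbations $Q_1(Q_2\pm\epsilon\cos s)$ show that $Q$ is not extreme.

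So we may take $Q=P^2$ with $P=\prod_{j=1}^N\sin((s-s_j)/2)$. By continuity we may take the $s_j$ distinct. Put $m=N/2$ and $X=Q'/(NQ)=P'/(mP)$. At $z=e^{is}$,
$$iX=\xi(z):=\frac1N\sum_j\frac{e^{is_j}+z}{e^{is_j}-z},$$
and $\operatorname{Re}\xi>0$ in the unit disc.

*Step 2: a positivity property.* The frequencies of $P$ are $-m,-m+1,\dots,m$. Put
$$E=P-iP'/m=P(1-\xi),\qquad\tilde P=P+P''/m^2.$$
Let $E_j$ be the part of $E$ with frequencies at most $j$. Comparing coefficients gives $\tilde P=m^{-1}\sum_{j=-m}^{m-1}E_j$.

Let $g$ be bounded and analytic in the disc, with $\operatorname{Re}g\ge0$. Then $g(E-E_j)$ has only frequencies above $j$. Since $\tilde P$ is real,
$$\operatorname{Re}\int gE\tilde P=\frac1m\sum_j\operatorname{Re}\int gE\overline{E_j}=\frac1m\sum_j\int(\operatorname{Re}g)|E_j|^2\ge0.\tag{A.4}$$

*Step 3: choice of $g$.* For $0<\epsilon<1$ define
$$F_0(\xi)=\frac1{\xi+\epsilon-i\lambda},\quad F_1(\xi)=\frac2{\xi^2-1}\int_1^\xi vF_0(v)\,dv,\quad F_2(\xi)=\frac\xi{2(\xi-1)}\int_1^\xi\frac{F_1(v)}{v^2}\,dv.$$
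All three are analytic for $\operatorname{Re}\xi>-\epsilon$. For $F_2$, this uses $F_1'(0)=0$. When $\operatorname{Re}\xi>0$, changes of variable give
$$F_1(\xi)=\int_0^1F_0\big(\sqrt{1-x+x\xi^2}\big)dx,\qquad F_2(\xi)=\frac12\int_0^1F_1\Big(\frac1{1-x+x/\xi}\Big)dx.$$
The arguments stay in the right half-plane. Thus $F_2$ is bounded there, has positive real part, and has a limit at infinity.

Let $V$ be a primitive of $(1-\xi)F_2$, and put $S=(1-\xi^2)V'+2\xi V$. The definition of $F_2$ gives $\xi V''-V'=-F_1/2$. Hence
$$\xi S''=\big((1-\xi^2)(\xi V''-V')\big)'=\xi F_0,$$
that is, $S''=F_0$. It follows that, for real $x$ and some real constants $c_1,c_2$,
$$-\operatorname{Re}S(ix)=\varphi_\epsilon(x)-c_1-c_2x,\qquad\varphi_\epsilon(x)=\int_\lambda^x\arctan\frac{y-\lambda}\epsilon\,dy.$$

*Step 4: integration by parts.* On the circle, $m^{-1}d\xi/ds=i(\tilde P/P-1+\xi^2)$. Therefore
$$\frac1m\frac d{ds}\big(P^2V(\xi)\big)=i\big(F_2(\xi)E\tilde P-P^2S(\xi)\big).$$
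The right side is bounded. The function $P^2V(\xi)$ is continuous across the zeros of $P$, because $V(\xi)/\xi^2$ has a limit at infinity. Integrate over the circle and use (A.4) with $g=F_2\circ\xi$. Since $\int QX=0$, we obtain
$$\int Q\varphi_\epsilon(X)\le c_1\int Q.$$
Equality holds for $Q_0$, for which $\tilde P=0$. So $Q_0$ maximizes $\int Q\varphi_\epsilon(X)/\int Q$ among these polynomials. As $\epsilon\downarrow0$, $\varphi_\epsilon(x)$ increases to $\frac\pi2|x-\lambda|$, and (A.3) follows. ∎
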